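# How Big Can a Whale Get? Sharp Bounds on A Priori Power in Stake-Weighted Greedy Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockchain treasuries such as Project Catalyst rank projects by approving stake and fund them greedily. Voting power in these systems has been analyzed by replacing the greedy rule with a fixed quota. Under a fixed quota, a large voter's power per unit of stake can exceed a smaller voter's by an unbounded factor. We ask how large this *whale advantage* can be under the greedy rule itself, where rival projects set the quota. We assume that each voter approves each of $m$ projects independently with probability $p$, and that ties are broken at random. In the Banzhaf case $p=1/2$, the worst advantage over all electorates, stakes, costs and budgets is $(1+o(1))\sqrt{\pi m/2}$. We find the corresponding constant for every fixed $p$. If $p=1/2$ and a fixed fraction of equally costly projects is funded, the worst advantage is $m^{1/2-o(1)}$, and it has order $\sqrt m$ exactly when the fraction is a dyadic rational. If the number of winners is instead drawn uniformly from $\{1,\dots,m-1\}$, the worst advantage is exactly $3-2p(1-p)$.

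## 1 Introduction

This paper concerns the distribution of voting power in on-chain treasuries. Our starting point is the study of Cardano's Project Catalyst by Zhang, Schneider, Wang and Grossi [14]. They measure imbalance by the *power-stake ratio*, a voter's Banzhaf index divided by her stake.

**Context: quotas set by rival projects.** In a Catalyst round, voters approve projects, approvals are weighted by stake, and projects are funded in decreasing order of score while money remains. Zhang et al. observe that a project must therefore clear a quota determined by its rivals. They then hold this quota fixed and analyze the resulting weighted voting game. In such a game a voter with positive stake can be powerless, even when she owns almost as much as the largest voter.

**Problem: the advantage of large voters under competition.** The scores of the rivals come from the same electorate, so the quota is random and its distribution depends on the stakes. This raises a question that the fixed-quota model cannot express:

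> Under the greedy rule, by what factor can the power-stake ratio of a larger voter exceed that of a smaller one?

The factor might be expected to grow with the number of voters or with the inequality of stakes. We show that it is bounded independently of both.

**Contribution and plan of the paper.** Section 2 sets up the model, in which all approvals are independent with probability $p$. Section 3.1 bounds the advantage for all stakes, costs and budgets (Theorem 1). Section 3.2 finds the asymptotic worst case for fixed $p$ (Theorem 2) and, for equal costs, the funded fractions at which order $\sqrt m$ occurs (Theorem 3). Section 3.3 finds the exact worst case for two projects, which is also the worst case for a uniformly random number of winners (Theorem 4). Earlier work is discussed next to the results it bears on.

## 2 Preliminaries

### 2.1 Greedy Approval Voting

Each voter $i$ in a finite set $N$ has a stake $s_i>0$. There are $m\ge2$ projects with positive costs, and a budget. The *score* of a project is the total stake approving it. The *greedy rule* orders the projects by decreasing score, breaking ties uniformly at random, and funds each project that still fits in the budget. Our proofs also apply if the rule stops at the first project that does not fit. With unit costs and budget $k\in\{1,\dots,m-1\}$ we obtain the *top-$k$ rule*.

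The ballots $v_i^h\in\{0,1\}$, for voters $i$ and projects $h$, are independent and equal $1$ with probability $p\in(0,1)$. The assumption behind the Banzhaf index [2] is $p=1/2$, while small $p$ models sparse ballots. We write $\bar p=\min(p,1-p)$.

### 2.2 Voting Power

**Definition 1 (Power).** The power of voter $i$ is
$$\mathsf B_i=\frac1m\sum_h\Big(\Pr(h\text{ funded}\mid v_i^h=1)-\Pr(h\text{ funded}\mid v_i^h=0)\Big).$$
We write $\mathsf B_i^k$ for her power under the top-$k$ rule.

This is the probability that her ballot on a random project decides its fate. For a fixed quota and $p=1/2$, the same formula gives the Banzhaf index. Note that $\mathsf B_i^k>0$, since with positive probability all other ballots are $0$.

**Lemma 1.** *There are $\lambda_1,\dots,\lambda_{m-1}\ge0$, depending only on the costs and the budget, such that $\mathsf B_i=\sum_k\lambda_k\mathsf B_i^k$ for all $i$.*

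*Proof.* Let $f_{h,k}$ be the probability that $h$ is funded when it is in position $k$ and the other projects are ordered uniformly at random. Moving $h$ up, with the relative order of the others fixed, leaves at least as much money when $h$ is reached. Hence $f_{h,k}\ge f_{h,k+1}$. Given $v_i^h$ and the position of $h$, the order of the others is uniform by symmetry. Therefore
$$\Pr(h\text{ funded}\mid v_i^h)=f_{h,m}+\sum_{k<m}(f_{h,k}-f_{h,k+1})\Pr(h\text{ is in the top }k\mid v_i^h).$$
Take $\lambda_k=\frac1m\sum_h(f_{h,k}-f_{h,k+1})$. ∎

We exclude the case in which every $\lambda_k$ is zero, since nobody then has any power.

**Definition 2 (Whale advantage).** For distinct voters with $s_i\le s_j$, the advantage of $j$ over $i$ is
$$A=\frac{\mathsf B_j/s_j}{\mathsf B_i/s_i}.$$
Let $\Lambda_p(m,k)$ be its supremum under the top-$k$ rule, over all electorates, stakes and such pairs. Let $\Lambda_p(m)$ be its supremum when costs and budget are also arbitrary.

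By Lemma 1, $\Lambda_p(m)=\max_k\Lambda_p(m,k)$.

### 2.3 Quotas and Pass Rates

To remove ties, add *phantom voters* with stakes $\varepsilon/2,\varepsilon/4,\dots$ whose ballots follow the same model. Here $\varepsilon$ is smaller than every positive difference between the stakes of two coalitions. Their contributions to the scores are i.i.d. and atomless, so they break ties uniformly and change nothing else.

Let $X=\sum_l s_lv_l$ be the score of one project, phantoms included, and let $X_i=X-s_iv_i$. Put
$$G(x)=\Pr(X>x),\qquad G_i(x)=\Pr(X_i>x),\qquad D_i(x)=G_i(x-s_i)-G_i(x).$$
We call $G(x)$ the *pass rate* of the quota $x$. The quantity $D_i(x)$ is the power of $i$ at that quota, and $G=G_i+pD_i$. When $x$ is the stake of a coalition, $G(x)$ and $D_i(x)$ are the pass rate and power in the ordinary weighted voting game with quota $x$.

We index quotas by their pass rates. The variable $G(X)$ is uniform on $[0,1]$. Define
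$$d_i(u)=\mathbb E\Big[\frac{v_i-p}{p(1-p)}\mathbf 1\{G(X)<u\}\Big],\qquad \ell(t)=\max\Big(\frac tp,\frac{-t}{1-p}\Big).$$
The events $\{X>x\}$ and $\{G(X)<G(x)\}$ agree almost surely, so $d_i(G(x))=D_i(x)\ge0$. The definition also gives
$$d_i(0)=d_i(1)=0,\qquad d_i(u')-d_i(u)\le\ell(u'-u)\le|u'-u|/\bar p.\tag{1}$$

**Lemma 2.** *$\mathsf B_i^k=\mathbb E\,d_i(U)$, where $U\sim\mathrm{Beta}(k,m-k)$.*

*Proof.* A project wins when its score exceeds the $k$-th largest of the $m-1$ rival scores. This quota $T$ is independent of the project's ballots, so $\mathsf B_i^k=\mathbb E\,d_i(G(T))$. Finally, $G(T)$ is the $k$-th smallest of $m-1$ independent uniform variables. ∎

The variable $U$ has mean $\rho=k/m$ and variance $\sigma^2=\rho(1-\rho)/(m+1)$. By (1), $\mathsf B_j^k\le\min\{\rho/p,(1-\rho)/(1-p)\}$. With $\kappa=\min(k,m-k)$, it follows that
$$\frac{\mathsf B_j^k}{\sigma}\le\frac{\sqrt{3\kappa}}{\bar p}\qquad\text{and}\qquad\frac{\mathsf B_j^k}{\sigma}\le\sqrt{\frac{m+1}{p(1-p)}}.\tag{2}$$
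The first bound uses $m+1\le3(m-\kappa)$. The second bounds the minimum by the geometric mean.

## 3 On the Advantage of Whales

Throughout this section $s_i\le s_j$ and $r=s_j/s_i$.

### 3.1 A Bound for All Stake Profiles

**Theorem 1.** *For all $p\in(0,1)$ and $1\le k<m$,*
$$\Lambda_p(m,k)\le\frac{96}{\bar p}\sqrt{\min(k,m-k)}.$$
*In particular, $\Lambda_p(m)\le68\sqrt m/\bar p$.*

We first outline the argument. If $j$ is powerful at some quota, then many scores lie within $s_j$ of it. These scores fall into $O(r)$ intervals of length $s_i$. A project and its decisive rival then often share one of the short intervals, which gives $i$ power.

**Lemma 3.** *Let $I$ be an interval of length $\lambda>0$, and let $\mu=\Pr(X\in I)$.*

- *(a) If $x-s_i\le y\le x$, then $D_i(x)\ge\ell(G(x)-G_i(y))$.*
- *(b) $\int_{G(I)}d_i\ge\mu^2/(2\lceil\lambda/s_i\rceil)$.*
- *(c) If $\lambda\ge s_j$, then $\mu\ge\bar pD_j(x)$ for all $x\in I$.*

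*Proof.* (a) The number $G_i(y)$ lies between $G_i(x)=G(x)-pD_i(x)$ and $G_i(x-s_i)=G(x)+(1-p)D_i(x)$.

(b) Cut $I$ into $\lceil\lambda/s_i\rceil$ pieces of length at most $s_i$. Consider a piece with left endpoint $y$ and probability $\mu'$. Its image under $G$ has length $\mu'$, and $d_i(u)\ge\ell(u-G_i(y))$ there by (a). The set $\{\ell\le t\}$ has length $t$, so the integral of $d_i$ over this image is at least $\mu'^2/2$. Sum over the pieces and apply Cauchy–Schwarz.

(c) We may take $I$ closed. Choose $y$ with $x\in[y,y+s_j]\subseteq I$. Conditioning on $v_j$ gives
$$\mu\ge\bar p\Pr(y-s_j\le X_j\le y+s_j)\ge\bar pD_j(x).\qquad∎$$

**Lemma 4.** *For every interval $K\subseteq[0,1]$,*
$$\int_K\min\{\bar p\,d_j(u),|K|\}\,du\le6r\int_Kd_i(u)\,du.$$

*Proof.* We may assume that $K=G(I)$ for a compact interval $I$ of positive length. If $|I|<s_j$, treat $I$ as a single piece. Otherwise cut it into pieces with lengths in $[s_j,2s_j]$.

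On the image of a piece of probability $\mu$, the left integrand is at most $\mu$. In the first case this holds because $\mu=|K|$, and in the second by Lemma 3(c). So the piece contributes at most $\mu^2$ to the left side. By Lemma 3(b), it contributes at least $\mu^2/(2\lceil2r\rceil)\ge\mu^2/(6r)$ to $\int_Kd_i$. ∎

**Proposition 1.** *Let $U$ have a continuous log-concave density $\psi$ on $[0,1]$ with maximum $M$, and let $b_l=\mathbb E\,d_l(U)$. Then*
$$b_j\le r\,(12/\bar p+48Mb_j)\,b_i.$$

*Proof.* The sets $K_y=\{\psi\ge y\}$ are intervals. Put $K=K_{M/2}$ and $L(u)=|K|+\operatorname{dist}(u,K)$. If $y\le\psi(u)/2$, then $K_y$ contains both $u$ and $K$, so $|K_y|\ge L(u)$. Applying Lemma 4 to each $K_y$ and integrating over $y$ gives
$$6rb_i\ge\int_0^1\!\!\int_0^{\psi(u)}\min\{\bar pd_j(u),|K_y|\}\,dy\,du\ge\tfrac12\,\mathbb E\min\{\bar pd_j(U),L(U)\}.\tag{3}$$

We claim that $\Pr(U\in K)\ge1/2$. Let $u_0$ be a mode, and suppose that the right endpoint $u_0+\delta$ of $K$ is less than $1$. By log-concavity, $\psi(u_0+t)$ is at least $M2^{-t/\delta}$ for $0\le t\le\delta$ and at most $M2^{-t/\delta}$ for $t\ge\delta$. This exponential has equal integrals over $[0,\delta]$ and $[\delta,\infty)$. So $K$ contains at least half of the mass to the right of $u_0$, as it also does when its right endpoint is $1$. The left side is symmetric, which proves the claim.

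Hence $|K|\ge1/(2M)$, and some point of $K$ has $d_j\le2b_j$. That point is within $L(u)$ of $u$, so (1) gives
$$\bar pd_j(u)\le2\bar pb_j+L(u)\le(1+4\bar pMb_j)L(u).$$
Thus $\bar pd_j\le(1+4\bar pMb_j)\min\{\bar pd_j,L\}$. Take expectations and use (3). ∎

*Proof of Theorem 1.* The Beta density in Lemma 2 is log-concave. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [11, Lemma 5.5]. Proposition 1 therefore gives
$$A\le12/\bar p+48\,\mathsf B_j^k/\sigma.\tag{4}$$
By (2), this is at most $(12+48\sqrt3)\sqrt\kappa/\bar p\le96\sqrt\kappa/\bar p$. The last statement follows from $\kappa\le m/2$. ∎

Summing over $i$ shows that the largest voter's share of total power is at most $\Lambda_p(m)$ times her share of total stake. There is no bound on the advantage of smaller voters. With two voters and $s_i<s_j$, the powers do not change as $s_i\to0$.

**Example 1.** Take the stakes $(10,90,100,200,600)$ from Example 1 of [14]. Under a majority quota the last voter is a dictator. Now let two projects compete for one grant, with $p=1/2$. If $Y_l$ is the score difference due to the real voters other than $l$, then
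$$\mathsf B_l=\tfrac12\Pr(|Y_l|<s_l)+\tfrac14\Pr(|Y_l|=s_l).$$
The powers are $(11,19,31,63,128)/256$. The former dictator holds 60% of the stake and about 51% of the power.

For fixed quotas, proportionality results require conditions on the weights [8, 10] or concern averages over random weights [3, 7, 14]. Kurz, Mayer and Napel [9] extend the Banzhaf index to weighted committees that choose one of several alternatives from ranked ballots. The idea that a random quota evens out power goes back to Mann and Shapley [12]. In our notation it is the identity $\int D_i(x)\,dx=s_i$, which concerns a uniformly distributed quota. The quota of the greedy rule is far from uniform, and we know of no earlier bound for it that holds for all stakes.

### 3.2 The Worst-Case Advantage

Let $Z$ be a standard normal variable with density $\varphi$, and define $z_p$ by $\Pr(Z>z_p)=p$. Our main result is the following.

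**Theorem 2.** *For fixed $p\in(0,1)$, as $m\to\infty$,*
$$\Lambda_p(m)=(1+o(1))\,\frac{\sqrt{p(1-p)\,m}}{\varphi(z_p)}.$$
*In particular, $\Lambda_{1/2}(m)=(1+o(1))\sqrt{\pi m/2}$. Two voters with nearly equal stakes attain this value asymptotically.*

Call $\rho_0\in(0,1)$ *resonant* if it is the pass rate of some finite weighted voting game with approval probability $p$. There are only countably many resonant numbers. For $p=1/2$ they are exactly the dyadic rationals in $(0,1)$, since the stakes $1,2,\dots,2^{t-1}$ make the score uniform on $\{0,\dots,2^t-1\}$.

**Theorem 3.** *Fix $p,\rho_0\in(0,1)$, let $k=\lfloor\rho_0m\rfloor$, and let $m\to\infty$.*

1. *If $\rho_0$ is resonant, then $\Lambda_p(m,k)=\Theta(\sqrt m)$.*
2. *Otherwise, $\Lambda_p(m,k)=o(\sqrt m)$.*
3. *If $p=1/2$, then $\Lambda_p(m,k)=m^{1/2-o(1)}$ in either case.*

The lower bounds come from a fixed-quota game in which $i$ is powerless and whose pass rate is close to $k/m$. For the upper bounds, we show that an advantage of order $\sqrt m$ forces a gap in the score distribution near the quota. The randomness of the rivals then leaves $i$ a definite amount of power.

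#### 3.2.1 Gaps in the score distribution

For a function $g$ of the ballots on one project, write $\Delta_lg=g|_{v_l=1}-g|_{v_l=0}$. We use the Efron–Stein and logarithmic Sobolev inequalities [4, Theorems 3.1 and 5.2]:
$$\operatorname{Var}g\le\sum_l\mathbb E(\Delta_lg)^2,\qquad\mathbb E\Big[g^2\log\frac{g^2}{\mathbb Eg^2}\Big]\le C_p\sum_l\mathbb E(\Delta_lg)^2.\tag{5}$$
For $Y=\sum_ls_lv_l$ and $W=\sum_l\min(s_l,1)^2$, the Kolmogorov–Rogozin inequality [6] gives
$$\sup_x\Pr(x\le Y\le x+1)\le C_p/\sqrt W.\tag{6}$$
Here and below, $C_p$ denotes a constant depending only on $p$. Inequality (6) extends to the infinitely many phantom voters by conditioning. We apply (5) only to Lipschitz functions of a score, for which it extends by truncation.

The next lemma adapts the truncation method used by Devroye and Lugosi [5] for local tail bounds, which they attribute to Benjamini, Kalai and Schramm.

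**Lemma 5.** *Let $\mu=\Pr(x_1\le Y\le x_2)\in(0,1)$ and $0<\eta\le1$. Then*
$$\Pr(x_1+\eta\le Y\le x_2-\eta)\le\frac{C_pW\mu}{\eta^2\log(1/\mu)}.$$

*Proof.* Let $g=\min\{\eta,\operatorname{dist}(Y,\mathbb R\setminus[x_1,x_2])\}$. Then $|\Delta_lg|\le\min(s_l,1)$. If $\Delta_lg\ne0$, one of the two values of $v_l$ puts $Y$ in $[x_1,x_2]$, and this has probability at most $\mu/\bar p$. Hence $\sum_l\mathbb E(\Delta_lg)^2\le W\mu/\bar p$.

Since $g$ vanishes outside an event of probability $\mu$, Jensen's inequality bounds the entropy in (5) below by $\log(1/\mu)\,\mathbb Eg^2$. Finally, $g=\eta$ when $x_1+\eta\le Y\le x_2-\eta$. ∎

#### 3.2.2 Instances with a large advantage

Put
$$\gamma_p=\mathbb E\,\ell(Z-z_p)=\frac{\varphi(z_p)}{p(1-p)}.$$

**Proposition 2.** *Fix $p$ and $c>0$. Consider a sequence of top-$k$ instances with $m\to\infty$, each having a pair of voters with $A\ge c\sqrt m$. Then $\mathsf B_i^k\ge(\gamma_p-o(1))\sigma$, and every limit point of $k/m$ is resonant.*

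*Proof.* Scale the stakes so that $s_j=1$, and write $a=s_i\le1$. Implied constants may depend on $p$ and $c$.

**Step 1: first consequences.** By Theorem 1, $\rho=k/m$ is bounded away from $0$ and $1$. Hence $\sigma=\Theta(m^{-1/2})$. By Stirling's formula, the density of $(U-\rho)/\sigma$ converges to $\varphi$ uniformly on compact sets. From $A=a\mathsf B_j^k/\mathsf B_i^k$ we get
$$\mathsf B_i^k=O(a\sigma).\tag{7}$$
By (4), $\mathsf B_j^k$ is bounded away from zero. Since $\mathsf B_j^k\le\sup_xD_j(x)$, applying (6) to $X_j$ shows that $W=\sum_l\min(s_l,1)^2=O(1)$.

**Step 2: $a$ is bounded away from zero.** Write $[\rho-\sigma,\rho+\sigma]=G([x_1,x_2])$ and let $\eta=(\log m)^{-1/4}$. By Lemma 5, $\Pr(x_1+\eta\le X\le x_2-\eta)=o(\sigma)$. So, for large $m$, some subinterval of $[x_1,x_2]$ of length at most $\eta$ has probability at least $\sigma/2$. The density of $U$ is $\Omega(1/\sigma)$ on its image. Lemma 3(b) then gives
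$$\mathsf B_i^k=\Omega\Big(\frac{\sigma}{\lceil\eta/a\rceil}\Big)=\Omega\Big(\frac{a\sigma}{\eta+a}\Big).$$
Comparing with (7), we get $\eta+a=\Omega(1)$. Since $\eta\to0$, we have $a=\Omega(1)$.

**Step 3: the power of $i$.** Fix $R>0$ and now write $[\rho-R\sigma,\rho+R\sigma]=G([x_1,x_2])$. We claim that, for some $u^*$,
$$d_i(u)\ge\ell(u-u^*)-o(\sigma)\qquad\text{uniformly for }|u-\rho|\le R\sigma.\tag{8}$$
If $x_2-x_1\le a$, this is Lemma 3(a) with $y=x_1$.

Otherwise, the intervals $[x_1-a,x_2-a]$ and $[x_1,x_2]$ cover $[x_1-a,x_2]$. Conditioning on $v_i$ gives $\Pr(x_1-a\le X_i\le x_2)\le2R\sigma/\bar p$. Apply Lemma 5 to $X_i$ with $\eta=a/2$. It shows that $G_i$ varies by $o(\sigma)$ on $[x_1-a/2,x_2-a/2]$. Lemma 3(a) with $y=x-a/2$ now gives (8) with $u^*=G_i(x_1-a/2)$.

From (8) and the convergence of densities,
$$\liminf\frac{\mathsf B_i^k}{\sigma}\ge\min_t\mathbb E\big[\ell(Z-t)\mathbf 1\{|Z|\le R\}\big].$$
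The expectation is convex in $t$ and is minimized where $\Pr(Z>t\mid|Z|\le R)=p$. As $R\to\infty$, this minimizer tends to $z_p$ and the minimum tends to $\gamma_p$.

**Step 4: resonance.** By (7), there is a quota $x$ with $|G(x)-\rho|\le\sigma$ and $D_i(x)=O(\sigma)$. Let $g$ be the function of $X_i$ that equals $0$ below $x-2a/3$, equals $1$ above $x-a/3$, and is linear in between. The event $E=\{x-a<X_i\le x\}$ has probability $D_i(x)$, and outside it $g=\mathbf 1\{X>x\}$. Hence
$$\mathbb Eg=\rho+O(\sigma),\qquad\mathbb E[g(1-g)]=O(\sigma).$$

Let $H$ be the set of voters other than $i$ with stake at least $a/3$. Then $|H|\le9W/a^2=O(1)$. For $l\notin H\cup\{i\}$, the difference $\Delta_lg$ vanishes outside $E$ and is at most $3s_l/a$. Let $\bar g=\mathbb E[g\mid v_H]$. Applying the Efron–Stein inequality conditionally on $v_H$ gives
$$\mathbb E[\bar g(1-\bar g)]=\mathbb E[g(1-g)]+\mathbb E\operatorname{Var}(g\mid v_H)\le O(\sigma)+9Wa^{-2}\Pr(E)=O(\sigma).$$
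Since $|\mathbf 1\{\bar g\ge1/2\}-\bar g|\le2\bar g(1-\bar g)$, we obtain $\Pr(\bar g\ge1/2)=\rho+O(\sigma)$.

Now $\bar g$ is a nondecreasing function of $\sum_{l\in H}s_lv_l$. So $\Pr(\bar g\ge1/2)$ is the pass rate of a weighted voting game with $O(1)$ voters. There are finitely many such pass rates. Every limit point of $\rho$ is one of them, and it lies in $(0,1)$ by Step 1. ∎

#### 3.2.3 Proofs of Theorems 2 and 3

Suppose that some quota has pass rate $u^*$, leaves $i$ powerless, and gives $j$ power $\delta$. Then (1) and Lemma 2 give
$$\mathsf B_i^k\le\mathbb E\,\ell(U-u^*),\qquad\mathsf B_j^k\ge\delta-\mathbb E|U-u^*|/\bar p.\tag{9}$$

*Proof of Theorem 2.* By Lemma 1, it suffices to consider top-$k$ rules. Along any sequence with $A=\Omega(\sqrt m)$, Proposition 2 and (2) give
$$A\le\frac{\mathsf B_j^k}{\mathsf B_i^k}\le\frac{1+o(1)}{\gamma_p}\sqrt{\frac m{p(1-p)}}=(1+o(1))\frac{\sqrt{p(1-p)m}}{\varphi(z_p)}.$$
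This proves the upper bound.

For the lower bound, take two voters with $s_i<s_j$. The quota $s_j$ makes $j$ a dictator, so (9) holds with $u^*=p$ and $\delta=1$. Choose
$$k=\big\lfloor pm-z_p\sqrt{p(1-p)m}\big\rfloor.$$
Then $\sigma\sim\sqrt{p(1-p)/m}$, and $(U-p)/\sigma$ converges in distribution to $Z-z_p$ with bounded second moments. Hence $\mathsf B_i^k\le(\gamma_p+o(1))\sigma$ and $\mathsf B_j^k\to1$. Letting $s_i/s_j\to1$ completes the proof. ∎

*Proof of Theorem 3.* For part 1, take a game with pass rate $\rho_0$, with its quota set to the stake of the lightest winning coalition. Let $j$ be a voter with positive power in it. Add a voter $i$ whose stake is smaller than every positive difference between coalition stakes. She is powerless, and the pass rate is unchanged. Since $\mathbb E|U-\rho_0|=O(m^{-1/2})$, (9) gives $A=\Omega(\sqrt m)$. Theorem 1 gives the matching upper bound.

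Part 2 is immediate from Proposition 2. Part 3 is proved in Appendix A. ∎

### 3.3 When $m=2$: A Special Case and Random Budgets

The worst case in Theorem 2 depends on $k/m$ being close to one particular pass rate. Drawing the number of winners at random, independently of the ballots, removes this effect. Power is then $\mathsf B_i^k$ averaged over $k$.

**Theorem 4.** *For every $p\in(0,1)$,*
$$\Lambda_p(2,1)=3-2p(1-p).$$
*For every $m\ge2$, this is also the supremum of the advantage under the top-$k$ rule with $k$ uniform on $\{1,\dots,m-1\}$.*

*Proof.* With uniform $k$, the quota is the score of a uniformly chosen rival. The powers are therefore those for $m=2$, and it suffices to treat that case.

Let $s_i=1$, $s_j=b\ge1$ and $q=p(1-p)\le1/4$. Let $Y$ be the score difference due to all other voters, phantoms included, and let $F(x)=\Pr(|Y|\le x)$.

By symmetry, a voter's power is half the probability that the score difference due to everyone else is at most her stake in absolute value. Her own contribution to the difference is plus or minus her stake with probability $q$ each, and zero otherwise. Hence
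$$\begin{aligned}2\mathsf B_i&=(1-2q)F(1)+q\,\big(F(b+1)-F(b-1)\big),\\2\mathsf B_j&=(1-2q)F(b)+q\,\big(F(b+1)+F(b-1)\big).\end{aligned}\tag{10}$$
Since $Y$ is the difference of two i.i.d. variables, a theorem of Alon and Yuster [1] gives
$$F(b)\le(2\lceil b\rceil-1)F(1).\tag{11}$$

**Case 1: $b\le2$.** Using $F(b+1)\ge F(b)$ and $F(b-1)\le F(1)$ in (10), we get
$$2\big((3-2q)\mathsf B_i-\mathsf B_j\big)\ge(1-4q+2q^2)\big(3F(1)-F(b)\big).$$
This is nonnegative by (11), so $A\le3-2q$.

**Case 2: $b>2$.** We show that $\mathsf B_j\le\frac{5b}2\mathsf B_i$, which suffices because $5/2\le3-2q$. For fixed $F$, the expressions in (10) are affine in $q$. So we need only check the inequality between them at $q=0$ and $q=1/4$. At $q=0$ it follows from (11) and $2b+1\le5b/2$.

At $q=1/4$ we use the standard method of finding a minorant with nonnegative Fourier transform. Put
$$\omega(y)=(1-|y|)_+,\qquad\omega_b(y)=\int_{-b}^b\omega(y-x)\,dx,\qquad e(y)=\mathbf 1\{\,||y|-b|\le1\}.$$
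We have $\omega_b=1$ on $[-b+1,b-1]$ and $\omega_b\ge1/2$ on $[-b,b]$. Thus (10) gives
$$8\mathsf B_i=\mathbb E\big[2\cdot\mathbf 1\{|Y|\le1\}+e(Y)\big],\qquad8\mathsf B_j\le\mathbb E\big[4\omega_b(Y)+e(Y)\big].$$
Since $5b/2-1\ge2b$, we obtain $8\big(\frac{5b}2\mathsf B_i-\mathsf B_j\big)\ge\mathbb Eh(Y)$, where
$$h(y)=5b\,\omega(y)+2b\big(\omega(y-b)+\omega(y+b)\big)-4\omega_b(y)-\tfrac b4\big(\omega(y-\tfrac{3b}2)+\omega(y+\tfrac{3b}2)\big).$$
Its Fourier transform is $\hat h(t)=4b\,\hat\omega(t)P(bt)$, where $\hat\omega\ge0$ is integrable and
$$P(\tau)=\tfrac54+\cos\tau-\frac{2\sin\tau}\tau-\tfrac18\cos\tfrac{3\tau}2.$$
The characteristic function of $Y$ is a squared modulus. By Fourier inversion, $\mathbb Eh(Y)\ge0$ follows once we show $P\ge0$.

Let $y=\cos(\tau/2)$ and $w=\sin(\tau/2)/(\tau/2)$, so that
$$P=\tfrac14+2y^2-2yw-\tfrac18(4y^3-3y).$$
We have $w\le(2+y)/3$, because $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. For $y\ge0$ this gives
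$$24P\ge6-23y+32y^2-12y^3=1+(2y-1)^2(5-3y)>0.$$
For $y<0$, we use $w\ge-1/\pi$ and $4y^3-3y\le1$ to get
$$P\ge\tfrac18+2y^2-\frac{2|y|}\pi\ge\frac18-\frac1{2\pi^2}>0.$$

**Sharpness.** Fix a small $\delta>0$. Take $b=1+3\delta$ and $n$ further voters of stake $1+2\delta$. Let $Y_0$ be the difference between the numbers of approvals they give to the two projects. Then
$$F(1)=F(b-1)=\Pr(Y_0=0),\qquad F(b)=F(b+1)=\Pr(|Y_0|\le1).$$
By the local limit theorem, the second probability is asymptotically three times the first as $n\to\infty$. By (10), $\mathsf B_j/\mathsf B_i\to3-2q$. Now let $\delta\to0$. ∎

The "123 theorem" of [1], which is (11) for $b=2$, is the closest earlier result. It compares two probabilities under one distribution, whereas here each voter alters the distribution that the other faces. Its constant $3$ is the limit of ours as $p\to0$.

A much less uncertain budget already gives a constant bound.

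**Corollary 1.** *Under the top-$k$ rule with $k$ uniform on $\{k_0+1,\dots,2k_0\}$, where $2\le2k_0<m$, the advantage is at most $108/\bar p$.*

*Proof.* The pass rate $U$ of the quota has density
$$\psi(u)=\frac{m-1}{k_0}\Pr\big(k_0\le\mathrm{Bin}(m-2,u)\le2k_0-1\big).$$
This is proportional to the volume of the section at $u$ of the convex set
$$\{(u,t):0\le t_1\le\dots\le t_{m-2}\le t_{m-1}=1,\ \ t_{k_0}\le u\le t_{2k_0}\}.$$
So $\psi$ is log-concave by the Brunn–Minkowski inequality. Apply Proposition 1 with $M\le m/k_0$ and $b_j\le\mathbb EU/p\le2k_0/(mp)$. ∎

## 4 Conclusions

Under independent approvals, competition between projects limits the advantage of large voters in a way that the fixed-quota model does not show. For fixed $p$, the worst case grows as the square root of the number of projects, however many voters there are. With equal costs and a fixed funded fraction, this order is reached only at resonant fractions. Randomizing the number of winners within a factor of two reduces the worst case to a constant depending on $p$.

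These results concern a priori power, and they do not rule out the observed rounds reported in [14], in which one whale decided the fate of projects. We have not optimized the constants in Theorem 1 and Corollary 1, and the exact order at non-resonant fractions remains open. A natural next step is to let approval probabilities vary with project quality.

## Appendix A: Proof of Theorem 3, Part 3

The upper bound is Theorem 1. For the lower bound, we build a game whose pass rate is very close to $\rho_0$ and in which a voter of unit stake retains substantial power. By part 1 we may assume $\rho_0\ne1/2$. Define $z\ne0$ by $\Pr(Z>z)=\rho_0$.

The Hermite polynomials satisfy $\mathrm{He}_{t+1}(z)=z\,\mathrm{He}_t(z)-t\,\mathrm{He}_{t-1}(z)$, and consecutive ones have no common root. So $\mathrm{He}_{t-1}(z)$ and $\mathrm{He}_{t+1}(z)$ cannot both vanish. Hence there are arbitrarily large even $t$ with $\mathrm{He}_{t-1}(z)\ne0$. Fix one. Constants below may depend on $t$ and $\rho_0$.

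**Two nearly interchangeable blocks.** Following Prouhet [13], split $\{1,\dots,2^t\}$ into $P_0$ and $P_1$ by the parity of the binary digit sum of $a-1$. Then
$$\sum_{a\in P_0}e^{ay}-\sum_{a\in P_1}e^{ay}=e^y\prod_{h=0}^{t-1}(1-e^{2^hy}).$$
So the power sums of $P_0$ and $P_1$ agree in degrees below $t$ and differ in degree $t$.

Let $f_\nu(y)=\prod_{a\in P_\nu}\cos(ay/2)$. The Taylor coefficients of $\log\cos$ in positive even degrees are nonzero. Therefore $f_1(y)-f_0(y)\sim cy^t$ as $y\to0$, with $c\ne0$, and $|f_1(y)-f_0(y)|\le C|y|^t$ for all real $y$.

**The electorate.** Take $n$ voters of stake $1$. Let $L_{\max}$ be the least power of two that is at least $n^{1/2-1/(4t)}$. For each scale $L=1,2,4,\dots,L_{\max}$, add $2^{t+2}$ blocks of voters. Each block has stakes $L\cdot P_0$ initially and may be *switched* to $L\cdot P_1$.

Let $S$ be the score without phantoms. Its mean is the same in every configuration of the blocks, and the blocks contribute variance $o(n)$. Let $\theta$ be the least integer with $\Pr(S\ge\theta)\le\rho_0$ in the initial configuration. By the central limit theorem, $\theta-\mathbb ES=(z+o(1))\sqrt n/2$. Every atom of $S$ has mass at most $n^{-1/2}$, so the initial *deficit* $\rho_0-\Pr(S\ge\theta)$ lies in $[0,n^{-1/2}]$.

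**The effect of a switch.** By Fourier inversion, switching one block at scale $L$ changes $\Pr(S\ge\theta)$ by
$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos^n(y/2)\,g(y)\,\big(f_1(Ly)-f_0(Ly)\big)\frac{e^{-\mathrm iy(\theta-\mathbb ES)}}{1-e^{-\mathrm iy}}\,dy,$$
where $g$ is the characteristic function of the centered contribution of the other blocks.

Substitute $y=2\tau/\sqrt n$ and divide by $(L/\sqrt n)^t$. The resulting integrand is dominated by $C|\tau|^{t-1}e^{-\tau^2/2}$. Along any sequence of scales and configurations, it converges pointwise to a fixed nonzero multiple of $\tau^{t-1}e^{-\tau^2/2-\mathrm i\tau z}$. The integral of this function is a nonzero multiple of $\mathrm{He}_{t-1}(z)\varphi(z)$.

So, uniformly over scales and configurations, the change is $(1+o(1))\delta_L$, where $\delta_L=c_1(L/\sqrt n)^t$ and $c_1\ne0$. Name $P_0$ and $P_1$ so that $c_1>0$. For large $n$, every switch at scale $L$ then raises the pass rate by between $\delta_L/2$ and $2\delta_L$.

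**Tuning the pass rate.** Go through the scales in decreasing order. At scale $L$, switch blocks while the deficit is at least $2\delta_L$. The deficit stays nonnegative.

On entering scale $L$, the deficit is below $2^{t+1}\delta_L$. At the top scale this holds because $\delta_{L_{\max}}\ge c_1n^{-1/4}$, and at later scales by the stopping rule. So the $2^{t+2}$ available blocks suffice. The final pass rate $u^*$ satisfies
$$0\le\rho_0-u^*<2\delta_1=O(n^{-t/2}).$$

**The advantage.** Add a voter $i$ of stake $1/2$. She is powerless at the integer quota $\theta$ and does not change the pass rate. Let $j$ be one of the $n$ voters of stake $1$. Her power at this quota is
$$\Pr(S-v_j=\theta-1)\sim2\varphi(z)/\sqrt n,$$
by Fourier inversion and dominated convergence as above.

Take $n=\lceil m^{1/t}\rceil$. Then $\mathbb E|U-u^*|=O(m^{-1/2})$, and (9) gives
$$A=\Omega\big(\sqrt{m/n}\big)=\Omega\big(m^{1/2-1/(2t)}\big).$$
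Since $t$ can be arbitrarily large, this completes the proof. ∎
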